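# Asymptotically Exact Fiducial Intervals and Bands for Canonical Graphons with Unknown Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su, Hannig and Lee proved that generalized fiducial inference (GFI) gives asymptotically correct pointwise confidence intervals for a Lipschitz graphon when the latent labels are observed. They left unknown labels and simultaneous intervals open. We treat both problems for Hölder graphons that stay away from 0 and 1 and whose degree function has slope bounded away from zero. The data are one network on $n$ nodes with mean degree growing faster than $\log n$. Nodes are sorted by degree into $K$ groups, without sample splitting. In the dense Lipschitz case, the pointwise intervals are asymptotically exact, and as short as with known labels, throughout the known-label range $\sqrt n\ll K\ll n$. In the same case, we obtain an asymptotically exact band on the whole unit square when $\sqrt n\log n\ll K\ll n/\sqrt{\log n}$. If the gradient is also Hölder continuous, redrawing the labels with a suitable smaller $K$ gives an asymptotically exact band of width of order $n^{-1/2}$. This order is optimal. For suitable $K$, the pointwise lengths are optimal up to logarithms in the sparse and Hölder cases as well.**

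***Index Terms*—confidence bands, degree sorting, exchangeable graph model, generalized fiducial inference, latent labels.**

## I. Introduction

A graphon describes a random network by giving each node a latent label and joining two nodes with a probability that depends on their labels [2], [3]. When expected degree increases with the label, the graphon is identifiable. It can then be estimated by sorting the nodes by degree and averaging over blocks [4], [5]. Minimax rates under squared loss were obtained in [6], [7].

Most work on uncertainty concerns summaries of the network. Examples are the bootstrap for motif densities [8] and limit theorems for the degree distribution [9], [10]. Closer to our problem, Aalipur and Kilby [11] construct intervals for a single edge probability in a dense network under a two-hop identifiability condition. For Lipschitz graphons their Gaussian intervals have length of larger order than $n^{-1/3}$, and they are not simultaneous.

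The closest work is that of Su, Hannig and Lee [1], who apply GFI to the graphon itself. Their Theorem 2 shows that the sampling and fiducial distributions in one of $K\times K$ blocks have the same normal limit. It assumes a dense network, a Lipschitz graphon, $\sqrt n\ll K\ll n$, and blocks formed from the true labels. They study unknown labels by simulation, and they name this case and simultaneous inference as open problems.

In this paper we address both problems. We assume that the degree function has slope bounded away from zero, that the graphon stays away from 0 and 1, and that the mean degree is of larger order than $\log n$.

1. We prove the two normal limits of [1, Theorem 2] without the labels, with an explicit coverage error that is uniform up to the boundary (Theorems 1 and 2). In the dense Lipschitz case the range of $K$ is unchanged.
2. On a slightly smaller range of $K$, we obtain asymptotically exact simultaneous coverage of the graphon and of all edge probabilities (Theorem 3).
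3. For Lipschitz graphons and coarse blocks, we show that redrawing the labels gives a root-$n$ band for the block averages. Under more smoothness it extends to the graphon (Theorem 4). For fine blocks, redrawing instead lengthens interior intervals by a factor $\sqrt2$ (Theorem 5).
4. We prove lower bounds for all uniformly valid intervals (Theorem 6).

The main difficulty is that the edges being averaged also decide which nodes form a block. We condition on the degrees of the nodes near the block. Their edges to distant nodes act as independent noise in these degrees, so the conditioning reveals little about any edge inside the block.

Sections II and III give the background, and Section IV defines the procedures. Section V states the results, and Section VI concludes. All proofs are in Section VII.

## II. A Review on Graphon

We observe a symmetric adjacency matrix $\boldsymbol A$ with zero diagonal, generated by

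$$w_k\overset{iid}{\sim}\text{Uniform}(0,1),\qquad A_{kl}\mid\boldsymbol w\overset{ind}{\sim}\text{Bernoulli}(\theta_{kl}),\quad\theta_{kl}=\rho g(w_k,w_l),\quad k<l.$$

Here $g$ is symmetric and $\rho=\rho_n\in(0,1]$. The model of [1] is the dense case $\rho=1$. **Throughout, $n\rho/\log n\to\infty$.** The target is $\rho g$, and the labels $\boldsymbol w$ are unobserved. The degree function is $d(u)=\int_0^1g(u,v)\,dv$.

**Definition 1.** Fix $\alpha\in(0,1]$ and $L,\kappa,\eta>0$. The class $\mathcal G_\alpha$ consists of the graphons such that, for all $u<u'$ and all $v$,

- (A1) $|g(u',v)-g(u,v)|\le L(u'-u)^\alpha$;
- (A2) $d(u')-d(u)\ge\kappa(u'-u)$;
- (A3) $\eta\le g\le1-\eta$.

Condition (A2) quantifies the strict monotonicity that defines a canonical graphon. Section VII-H shows that strict monotonicity alone does not allow uniformly valid shrinking intervals. It also shows that Theorems 1 and 2 need (A3) only at the point of interest.

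## III. Generalized Fiducial Inference

GFI writes the data as a function of the parameter and of noise with a known law. It then redraws the noise and solves for the parameter [12], [13]. We write $\mathbb P^*$ for the resulting probability given the data.

For $X\sim\text{Binomial}(m,p)$, the solutions form an interval whose endpoints satisfy

$$p^L\sim\text{Beta}(X,m-X+1),\qquad p^U\sim\text{Beta}(X+1,m-X);$$

see [1, Lemma 1]. A zero parameter means a point mass at the corresponding end of $[0,1]$. We let $p^*$ equal $p^L$ or $p^U$ according to a fair coin. With $H_p(x)=\mathbb P\{\text{Binomial}(m,p)\ge x\}$, we have

$$\mathbb P^*(p^L\le p)=H_p(X),\qquad\mathbb P^*(p^U\le p)=H_p(X+1),\qquad0<p<1.\tag{1}$$

## IV. Methodology

### A. Setup

Let $2\le K\le n/2$. Put $b_1=[0,1/K]$, $b_i=((i-1)/K,i/K]$ for $i\ge2$, and $B_{ij}=b_i\times b_j$. The matrix $\boldsymbol P$ of block averages has entries $p_{ij}=K^2\int_{B_{ij}}\rho g$.

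Order the nodes by their degrees $D_k=\sum_lA_{kl}$, breaking ties by index, and let $\pi(r)$ be the node of rank $r$. Suppose the ranks are cut into consecutive groups $R_1,\dots,R_K$. Let $E_{ij}$ be the set of unordered pairs $\{r,s\}$ with $r\in R_i$, $s\in R_j$ and $r\ne s$. Put

$$n_{ij}=|E_{ij}|,\qquad X_{ij}=\sum_{\{r,s\}\in E_{ij}}A_{\pi(r)\pi(s)}.$$

### B. Fiducial samples

Given the groups, draw $p^*_{ij}=p^*_{ji}$ from $(X_{ij},n_{ij})$ as in Section III, independently for $i\le j$. We use two choices of groups.

- **Frozen labels.** Take $R_i=\{r:r/n\in b_i\}$.
- **Redrawn labels.** For each fiducial sample, draw new uniform order statistics $w^*_{(1)}<\dots<w^*_{(n)}$ and take $R^*_i=\{r:w^*_{(r)}\in b_i\}$.

The second choice is the label proposal of [1, Section VI-B]. Neither procedure imposes the monotonicity constraint of [1] on $\boldsymbol P^*$. The limits in [1, Theorem 2] also concern the unconstrained Beta laws.

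Unless stated otherwise, $X_{ij}$ and $n_{ij}$ refer to frozen labels. The point estimator is $\hat{\boldsymbol P}=(X_{ij}/n_{ij})$.

### C. Confidence sets

Let $\mathrm{CI}_{ij}(\beta)$ be the closed interval between the $\beta$ and $1-\beta$ fiducial quantiles of $p^*_{ij}$. Fix a level $1-\gamma\in(0,1)$. Pointwise intervals use $\beta=\gamma/2$. The *frozen band* uses Šidák's adjustment $\beta=\beta_K$, defined by

$$(1-2\beta_K)^{K(K+1)/2}=1-\gamma.$$

For a $K\times K$ matrix $\boldsymbol Y$, let $\|\boldsymbol Y\|_\infty$ be its largest absolute entry. Let $\mathcal I\boldsymbol Y$ be its bilinear interpolant through the block centers, extended to $[0,1]^2$ by the formula of the nearest cell. Then

$$\|\boldsymbol Y\|_\infty\le\|\mathcal I\boldsymbol Y\|_\infty\le4\|\boldsymbol Y\|_\infty.$$

With redrawn labels, let $c^*$ and $c^*_{\mathcal I}$ be the $1-\gamma$ fiducial quantiles of $\|\boldsymbol P^*-\hat{\boldsymbol P}\|_\infty$ and $\|\mathcal I(\boldsymbol P^*-\hat{\boldsymbol P})\|_\infty$.

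## V. Theoretical Results

Write

$$h=\frac nK,\quad\sigma=\frac1{\sqrt{n\rho}},\quad\delta=\sigma\sqrt{\log n},\quad\tau=\sigma\sqrt{\log(3+K\sigma)},\quad\epsilon_n=\sqrt\rho\,h\,\tau^\alpha.$$

Bounds are asserted for all large $n$. Constants $c,C>0$ depend only on $\alpha,L,\kappa,\eta,\gamma$ and on quantities declared fixed. Theorems 1–5 hold uniformly over $g\in\mathcal G_\alpha$. Note that $\sigma\le\tau\le\delta\to0$, and hence $\epsilon_n\ge\sqrt n/K$.

**Theorem 1.** Fix $M\ge1$. Let $(u_0,v_0)\in[0,1]^2$ and $p_0=\rho g(u_0,v_0)$. Let $R,S$ be nonrandom sets of at most $Mh$ ranks, lying within $Mn\sigma$ of $nu_0$ and $nv_0$ respectively. Let $E$ be a nonrandom set of pairs $\{r,s\}$ with $r\in R$, $s\in S$, $r\ne s$. Then the law of

$$(A_{\pi(r)\pi(s)})_{\{r,s\}\in E}$$

is within $C\epsilon_n$ in total variation of that of independent $\text{Bernoulli}(p_0)$ variables. In particular, if $(u_0,v_0)\in B_{ij}$, the law of $X_{ij}$ is within $C\epsilon_n$ of $\text{Binomial}(n_{ij},p_0)$.

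Thus, when $\epsilon_n\to0$, the binomial data generating equation of [1] remains asymptotically correct after sorting.

**Theorem 2.** Use frozen labels. Let $(u_0,v_0)\in B_{ij}$, $p_0=\rho g(u_0,v_0)$ and $\mathrm{se}=\{p_0(1-p_0)/n_{ij}\}^{1/2}$. Uniformly over $(u_0,v_0)\in[0,1]^2$,

$$\big|\mathbb P\{p_0\in\mathrm{CI}_{ij}(\gamma/2)\}-(1-\gamma)\big|\le C\Big(\epsilon_n+\frac1{\sqrt\rho\,h}\Big).\tag{2}$$

Suppose further that

$$\epsilon_n\to0,\qquad\rho h^2\to\infty.\tag{3}$$

Then:

(i) $(X_{ij}/n_{ij}-p_0)/\mathrm{se}\xrightarrow{\mathcal D}\mathcal N(0,1)$.

(ii) The fiducial law of $(p^*_{ij}-X_{ij}/n_{ij})/\mathrm{se}$ converges weakly to $\mathcal N(0,1)$ in probability. The same holds with $p^L_{ij}$ or $p^U_{ij}$ in place of $p^*_{ij}$.

The interval therefore has length $2z_{\gamma/2}\,\mathrm{se}\,(1+o_P(1))$, where $z_{\gamma/2}$ is the upper normal quantile. This is the oracle length in [1]. For $\rho=\alpha=1$,

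$$\epsilon_n=\frac{\sqrt n}{K}\sqrt{\log\Big(3+\frac K{\sqrt n}\Big)},$$

so (3) says exactly that $n/K^2\to0$ and $n/K\to\infty$. These are the conditions on $K$ in [1, Theorem 2].

**Theorem 3.** Use frozen labels, and suppose that

$$\sqrt\rho\,h\,\delta^\alpha\sqrt{\log n}\to0,\qquad\rho h^2/\log n\to\infty.\tag{4}$$

Then each of the following events has probability tending to $1-\gamma$:

(i) $\rho g(u,v)\in\mathrm{CI}_{ij}(\beta_K)$ for all $i,j$ and all $(u,v)\in B_{ij}$;

(ii) $\theta_{\pi(r)\pi(s)}\in\mathrm{CI}_{ij}(\beta_K)$ for all $i,j$ and all $\{r,s\}\in E_{ij}$.

The longest of these intervals has length $O_P(\sqrt{\rho\log n}/h)$.

For $\rho=\alpha=1$, condition (4) reads $\sqrt n\log n\ll K\ll n/\sqrt{\log n}$. With much coarser blocks, the randomness of the labels dominates that of the edges. The next theorem shows that redrawing the labels reproduces it.

**Theorem 4.** Use redrawn labels. Suppose that $\alpha=1$ and

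$$K\to\infty,\qquad K\log n=o(\rho\sqrt n).\tag{5}$$

Let $\mathbb B$ be a Brownian bridge, and put

$$\mu_{ij}=K^2\int_{B_{ij}}\partial_ug,\qquad(\Lambda f)_{ij}=\mu_{ij}f(i/K)+\mu_{ji}f(j/K).$$

(i) The law of $\sqrt n\rho^{-1}(\hat{\boldsymbol P}-\boldsymbol P)$ and the fiducial law of $\sqrt n\rho^{-1}(\boldsymbol P^*-\hat{\boldsymbol P})$ are at distance $o(1)$ and $o_P(1)$, respectively, from the law of $\Lambda\mathbb B$. The distance is the bounded Lipschitz metric for $\|\cdot\|_\infty$.

(ii) $\mathbb P(\|\hat{\boldsymbol P}-\boldsymbol P\|_\infty\le c^*)\to1-\gamma$. With probability tending to one, both $c^*$ and $c^*_{\mathcal I}$ lie between $c\rho/\sqrt n$ and $C\rho/\sqrt n$.

(iii) Suppose also that $\nabla g$ is Hölder continuous with a fixed exponent $\alpha'\in(0,1]$ and a fixed constant, and that $\sqrt n=o(K^{1+\alpha'})$. Then

$$\mathbb P\big(\|\mathcal I\hat{\boldsymbol P}-\rho g\|_\infty\le c^*_{\mathcal I}\big)\to1-\gamma.$$

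For $\rho=1$, the choice $K\sim\sqrt n/\log^2n$ works for every $\alpha'$. The two procedures cannot be interchanged.

**Theorem 5.** (i) Assume (3) and fix $(u_0,v_0)\in(0,1)^2$. With redrawn labels, the interval $\mathrm{CI}_{ij}(\gamma/2)$ of the block containing this point has length $2\sqrt2\,z_{\gamma/2}\,\mathrm{se}\,(1+o_P(1))$. It covers $p_0$ with probability tending to one.

(ii) Assume $\alpha=1$ and (5). The frozen band covers all entries of $\boldsymbol P$ with probability tending to zero.

With unknown labels, [1, Table III] reports overcoverage and length ratios between 1.30 and 1.45. That experiment uses $K=\sqrt n$ and a constrained sampler, so Theorem 5 does not apply to it, but part (i) suggests a cause.

**Theorem 6.** Let $L\ge1$, $\kappa,\eta\le1/8$ and $\gamma<1/2$. Consider any interval, based on $\boldsymbol A$ and $\rho$, that covers $\rho g(1/4,5/8)$ with probability at least $1-\gamma$ for every $g\in\mathcal G_\alpha$. For some $g\in\mathcal G_\alpha$, with probability at least $1/2-\gamma$, its length is at least

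$$c\rho\max\big\{n^{-1/2},\ (n\rho)^{-\alpha/2}(\log n)^{-2\alpha}\big\}.$$

The bound $c\rho n^{-1/2}$ holds even if coverage is required only for quadratic polynomials in $\mathcal G_\alpha$. It also holds for the longest member of any family of simultaneous intervals for $\boldsymbol P$.

The widths in Theorem 4 are therefore of optimal order. In Theorem 2, take $K\sim\omega_nn\sqrt\rho\,\delta^\alpha$ with $\omega_n\to\infty$ slowly. The length is then of order $\omega_n\rho\delta^\alpha$, which is optimal up to logarithms. For $\rho=\alpha=1$ there is no gap. By (2), the interval $\mathrm{CI}_{ij}(\gamma/4)$ with $K$ a large multiple of $\sqrt n$ has uniform coverage at least $1-\gamma$, and its length is $O(n^{-1/2})$.

For $\rho=1$ and $\alpha<1$, known labels permit lengths close to $n^{-\alpha/(1+\alpha)}$ [1, Section IX-D]. By Theorem 6, no uniformly valid method achieves this without the labels.

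## VI. Concluding Remarks

Under (A1)–(A3), degree sorting can replace the true labels in pointwise and simultaneous fiducial inference. The labels should be frozen for fine blocks and redrawn for coarse blocks.

Several questions remain. In the dense Lipschitz case, the simultaneous results do not cover $K$ between $\sqrt n/\log n$ and $\sqrt n\log n$. In the other cases, a logarithmic gap remains in the optimal pointwise length. Our conditional limits hold in probability, whereas [1] states almost sure limits for known labels. We have not analyzed the constrained Markov chain of [1].

## VII. Technical Details

### A. Conditioning on the degrees

We use Darroch's theorem [14]: the mass function of a sum of independent Bernoulli variables is unimodal, and every mode is within 1 of the mean. Combining it with exponential tilting, as in the next lemma, is a classical device; see [15].

**Lemma 1.** Let $Y$ be a sum of independent Bernoulli variables with parameters in $(0,1)$. Denote its mean, variance and mass function by $\mu,V,f$. If $y$ is an integer and $t=3(|y-\mu|+2)/V\le1$, then $|\log\{f(y-1)/f(y)\}|\le t$.

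*Proof.* The mean is at least $V$ away from both ends of the support, so $f(y-1),f(y)>0$. The tilted law $f_s(x)\propto\exp(sx)f(x)$ is again that of a Bernoulli sum. The derivative of its mean in $s$ is its variance, which is at least $\exp(-|s|)V\ge V/3$ for $|s|\le1$. So $f_t$ has mean at least $y+2$, and $f_{-t}$ has mean at most $y-2$. Darroch's theorem gives $f_t(y-1)\le f_t(y)$ and $f_{-t}(y-1)\ge f_{-t}(y)$. ∎

Define $\hat w_k$ by clipping $D_k/\{(n-1)\rho\}$ to $[d(0),d(1)]$ and applying $d^{-1}$. Then $\hat w_{\pi(r)}$ is the $r$th smallest of the $\hat w_k$. Put $\xi_k=|\hat w_k-w_k|\le1$. Given $w_k$, the degree $D_k$ is $\text{Binomial}(n-1,\rho d(w_k))$. Bernstein's inequality and (A2) give

$$\mathbb P(\xi_k>x\mid w_k)\le2\exp(-cx^2/\sigma^2),\qquad x>0.\tag{6}$$

Fix $\nu\ge1$. Order statistics are 1-Lipschitz in the maximum norm, so $|w_{\pi(r)}-w_{(r)}|\le2\max_k\xi_k$. By (6) and the Dvoretzky–Kiefer–Wolfowitz inequality, for $C_0=C_0(\nu)$ large,

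$$|w_{\pi(r)}-r/n|\le C_0\delta\quad\text{and}\quad|w_{(r)}-r/n|\le C_0\delta\quad\text{for all }r\tag{7}$$

with probability at least $1-n^{-\nu-1}/2$.

Let $T\subset[0,1]$ be a nonrandom union of a fixed number of closed intervals, of total length at most $1/4$. Put

$$\mathcal R=\{r:r/n\in T\},\qquad N=\{k:\operatorname{dist}(w_k,T)\le3C_0\delta\}.$$

Let $\mathcal F_0$ be generated by $\boldsymbol w$ and $(D_k)_{k\in N}$. For $k\in N$ put

$$Y_k=\sum_{l\notin N}A_{kl},\qquad\zeta_k=\min\Big\{1,\frac{|Y_k-\mathbb E(Y_k\mid\boldsymbol w)|}{n\rho}\Big\},$$

and put $\zeta_k=0$ otherwise. Given $\boldsymbol w$, Bernstein's inequality shows that $\zeta_k$ obeys the bound (6) with an absolute constant $c$. Let $\Omega$ be the event that (7) holds and $\max_k\zeta_k\le C_0\delta$. For $C_0$ large, $\mathbb P(\Omega^c)\le n^{-\nu-1}$.

**Lemma 2.** (a) There are an $\mathcal F_0$-measurable injection $\tilde\pi$ from $\mathcal R$ to the nodes and an event $\mathcal D\in\mathcal F_0$ containing $\Omega$, such that $\tilde\pi(\mathcal R)\subset N$ on $\mathcal D$ and $\tilde\pi=\pi|_{\mathcal R}$ on $\Omega$.

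(b) For distinct $k,l\in N$, let $q_{kl}$ be the probability that $A_{kl}=1$, given $\mathcal F_0$ and all other edge indicators within $N$. On $\Omega$,

$$|q_{kl}-\theta_{kl}|\le C\rho(\zeta_k+\zeta_l+\sigma^2).$$

(c) On an enlarged probability space there are independent uniform variables $U_{kl}$, indexed by unordered pairs and independent of $\mathcal F_0$, such that with probability at least $1-n^{-\nu}$,

$$\mathbf 1\{U_{kl}\le\theta_{kl}-C\rho\delta\}\le A_{kl}\le\mathbf 1\{U_{kl}\le\theta_{kl}+C\rho\delta\}\quad\text{for all distinct }k,l\in N.$$

Part (c) is in the spirit of the sandwich couplings of Kim and Vu [16] for random regular graphs.

*Proof.* (a) Let $N_0=\{k:\operatorname{dist}(w_k,T)\le C_0\delta\}$. Under (7), we have $\pi(\mathcal R)\subset N_0$, and nodes whose labels differ by more than $2C_0\delta$ are ranked in the order of their labels. Hence the rank of $k\in N_0$ equals

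$$(\text{degree rank of }k\text{ among the nodes of }N)+|\{l\notin N:w_l<w_k\}|.$$

This expression is $\mathcal F_0$-measurable. Let $\mathcal D$ be the event that it takes each value $r\in\mathcal R$ at exactly one $k\in N_0$, and call that node $\tilde\pi(r)$. Off $\mathcal D$, set $\tilde\pi(r)=r$.

(b) Given $\boldsymbol w$, the variables $Y_k$, $k\in N$, and the edge indicators within $N$ are all independent. Let $f_k$ be the conditional mass function of $Y_k$. The conditioning that defines $q_{kl}$ reveals $y_k=Y_k+A_{kl}$ and $y_l=Y_l+A_{kl}$. Everything else it reveals is independent of $(A_{kl},Y_k,Y_l)$ given $\boldsymbol w$. By Bayes' formula,

$$\frac{q_{kl}}{1-q_{kl}}=\frac{\theta_{kl}}{1-\theta_{kl}}\cdot\frac{f_k(y_k-1)}{f_k(y_k)}\cdot\frac{f_l(y_l-1)}{f_l(y_l)}.$$

On $\Omega$ we have $|N|\le n/2$, so $\operatorname{Var}(Y_k\mid\boldsymbol w)\ge cn\rho$ by (A3). By Lemma 1, the logarithms of the last two factors are $O(\zeta_k+\sigma^2)$ and $O(\zeta_l+\sigma^2)$. Both are $o(1)$, and the claim follows.

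(c) List the pairs within $N$ lexicographically as $e_1,e_2,\dots$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $A_{e_1},\dots,A_{e_t}$. Put

$$s_t=\mathbb P(A_{e_t}=1\mid\mathcal F_{t-1})=\mathbb E(q_{e_t}\mid\mathcal F_{t-1}).$$

By (b), $|s_t-\theta_{e_t}|\le C\rho\delta+\mathbb P(\Omega^c\mid\mathcal F_{t-1})$. By Doob's maximal inequality, the last term is at most $1/n\le\rho\delta$ for all $t$, except with probability $n\mathbb P(\Omega^c)\le n^{-\nu}$.

Using fresh randomness, draw $U_{e_t}$ uniformly from $[0,s_t]$ if $A_{e_t}=1$ and from $(s_t,1]$ otherwise. Given $\mathcal F_{t-1}$ and the earlier draws, $U_{e_t}$ is uniform on $[0,1]$. Also $A_{e_t}=\mathbf 1\{U_{e_t}\le s_t\}$. Give all remaining pairs fresh uniform variables. ∎

### B. Proof of Theorem 1

Apply Lemma 2 with $\nu=3$, taking for $T$ the points of $[0,1]$ within $M\sigma$ of $u_0$ or $v_0$. For $r\in R$ put

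$$\Delta_r=\sigma+\zeta_{\pi(r)}+|w_{\pi(r)}-u_0|,$$

and define $\Delta'_s$ for $s\in S$ in the same way with $v_0$. The first two steps show that

$$\sum_{r\in R}\mathbb E\Delta_r^2\le Ch\tau^2.\tag{8}$$

The same argument applies to $\Delta'_s$.

(i) Let $u=r/n$ and $x\ge\sigma$. If $\hat w_{\pi(r)}>u+2x$, then $u+2x<1$ and one of two events occurs.

- Fewer than $r+nx/2$ labels are at most $u+x$. By Hoeffding's inequality this has probability at most $\exp(-nx^2/2)$.
- At least $nx/2$ nodes have $w_k\le u+x$ and $\hat w_k>u+2x$. By (6), the expected number of such nodes is at most $2n\int_x^\infty\exp(-cy^2/\sigma^2)\,dy\le Cn\sigma\exp(-cx^2/\sigma^2)$.

Use Markov's inequality for the second event, and argue symmetrically for the lower tail. Since $n\ge\sigma^{-2}$,

$$\mathbb P(|\hat w_{\pi(r)}-r/n|>2x)\le C\exp(-cx^2/\sigma^2).$$

The maximum $\Xi=\max_{r\in R}|\hat w_{\pi(r)}-u_0|$ is attained at the smallest or largest element of $R$. Hence $\mathbb E\Xi^2\le C\sigma^2$.

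(ii) Put $a_k=\xi_k+\zeta_k$, so that $\Delta_r\le\sigma+a_{\pi(r)}+\Xi$. If $k\in\pi(R)$ and $a_k>\Xi$, then $|w_k-u_0|\le2a_k$. Thus, for $x\ge\sigma$,

$$\sum_{r\in R}a_{\pi(r)}^2\le Mh(\Xi^2+x^2)+\sum_{k=1}^na_k^2\,\mathbf 1\{a_k>x,\ |w_k-u_0|\le2a_k\}.$$

Split the last sum according to $2^jx<a_k\le2^{j+1}x$, and use the tail bounds given $w_k$. Its expectation is at most

$$Cn\sum_{j\ge0}(2^jx)^3\exp(-c4^jx^2/\sigma^2)\le Cn\sigma^3\exp(-c'x^2/\sigma^2).$$

For $x$ a large multiple of $\tau$, this is at most $Cn\sigma^3/(K\sigma)=Ch\sigma^2$. This proves (8).

(iii) Enumerate $E$. For its $t$th pair $\{r,s\}$, put $Z_t=\mathbf 1_{\mathcal D}A_{\tilde\pi(r)\tilde\pi(s)}$ and $q_t=\mathbf 1_{\mathcal D}q_{\tilde\pi(r)\tilde\pi(s)}$. Given $\mathcal F_0$, on $\mathcal D$ these are fixed, distinct pairs within $N$. Therefore $\mathbb E(Z_t\mid Z_{<t})=\mathbb E(q_t\mid Z_{<t})$.

The Kullback–Leibler divergence of $\text{Bernoulli}(q)$ from $\text{Bernoulli}(p)$ is at most $(q-p)^2/\{p(1-p)\}$. By the chain rule and Jensen's inequality, the divergence of $(Z_t)$ from independent $\text{Bernoulli}(p_0)$ variables is at most

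$$\frac C\rho\sum_t\mathbb E(q_t-p_0)^2.$$

On $\Omega$, Lemma 2(b) and (A1) give $|q_t-p_0|\le C\rho\{\Delta_r^\alpha+(\Delta_s')^\alpha\}$. By (8) and concavity, $\sum_{r\in R}\mathbb E\Delta_r^{2\alpha}\le Ch\tau^{2\alpha}$, and likewise for $S$. The divergence is thus at most

$$C\rho h^2\tau^{2\alpha}+Cn^3\mathbb P(\Omega^c)\le C\epsilon_n^2.$$

On $\Omega$, $(Z_t)$ is the array in the theorem. Pinsker's inequality gives the first claim.

If $K\ge\sqrt n$, then $1/K\le\sigma$, and the claim about $X_{ij}$ follows with $M=2$. Otherwise $\epsilon_n\ge1$ and there is nothing to prove. ∎

### C. Proof of Theorem 2

Use (1) with $m=n_{ij}$. A point $p\in(0,1)$ lies below $\mathrm{CI}_{ij}(\beta)$ exactly when $\{H_p(X_{ij})+H_p(X_{ij}+1)\}/2<\beta$. This is the event $X_{ij}\ge x^+(p)$ for a nonrandom integer satisfying

$$H_p(x^+(p)+1)<\beta\le H_p(x^+(p)-1).\tag{9}$$

Likewise, $p$ lies above the interval exactly when $X_{ij}\le x^-(p)$, where $x^-(p)$ satisfies the mirror image of (9) for the lower tail.

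Under $\text{Binomial}(n_{ij},p_0)$, each of the two events for $p=p_0$ has probability within the largest atom of $\beta$. That atom is at most $C/(\sqrt\rho\,h)$. Theorem 1 now gives (2). Together with the binomial central limit theorem, it also gives (i).

For (ii), fix $t$ and let $p=X_{ij}/n_{ij}+t\,\mathrm{se}$. By (i), $p(1-p)/\{p_0(1-p_0)\}\to1$ in probability. By the Berry–Esseen theorem, both $H_p(X_{ij})$ and $H_p(X_{ij}+1)$ tend in probability to $\Phi(t)$, where $\Phi$ is the standard normal distribution function. Apply (1). ∎

### D. Proof of Theorem 3

Write $\beta=\beta_K$ and $J=K(K+1)/2$. Condition (4) implies $1/K\le\delta$. Hence $K\to\infty$ and $2J\beta\to\lambda=-\log(1-\gamma)$. In particular $\beta\ge cn^{-2}$.

(i) Let $p,p'$ be within a fixed multiple of $\rho\delta^\alpha$ of $p_{ij}$. We claim that, uniformly,

$$H_{p'}(x^+(p))=(1+o(1))\beta,\tag{10}$$

and similarly for the lower tail.

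Let $f_p$ be the $\text{Binomial}(n_{ij},p)$ mass function. Consider the window $|y-n_{ij}p|\le C'h\sqrt{\rho\log n}$. For $C'$ large, (4) and Bernstein's inequality show that $f_p$, $f_{p'}$ and their shifts by one put mass $O(n^{-3})$ outside it. Inside it,

$$\log\frac{f_{p'}(y)}{f_p(y)}=O\big(h\sqrt{\rho\log n}\,\delta^\alpha+\rho h^2\delta^{2\alpha}\big)=o(1),$$

$$\frac{f_p(y\pm1)}{f_p(y)}=1+O\Big(\sqrt{\frac{\log n}{\rho h^2}}\Big)=1+o(1).$$

So $H_{p'}(x)=(1+o(1))H_p(x\pm1)+O(n^{-3})$ uniformly in $x$. Now (9) gives (10).

(ii) Fix a real number $a$. Let $W_a$ count how many of the $2J$ events

$$\{X_{ij}\ge x^+(p_{ij}-a\rho\delta^\alpha)\},\qquad\{X_{ij}\le x^-(p_{ij}+a\rho\delta^\alpha)\},\qquad i\le j,$$

occur. The two events of one block are disjoint. Otherwise their two ranges would cover all integers, whereas both have probability $o(1)$ under one binomial law by (10).

Fix $m$ and choose $m$ of the events from distinct blocks. Apply Lemma 2 with $\nu=2m+1$, taking for $T$ the closure of the union of the intervals $b_i$ involved. By (7) and (A1),

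$$|\theta_{\pi(r)\pi(s)}-p_{ij}|\le C\rho\delta^\alpha\quad\text{for }\{r,s\}\in E_{ij}.\tag{11}$$

So, except with probability $2n^{-\nu}$, each chosen $X_{ij}$ lies between

$$X_{ij}^\pm=\sum_{\{r,s\}\in E_{ij}}\mathbf 1\{U_{\tilde\pi(r)\tilde\pi(s)}\le p_{ij}\pm C\rho\delta^\alpha\}.$$

The injection $\tilde\pi$ is independent of $(U_{kl})$, and the sets $E_{ij}$ are disjoint. These counts are therefore binomial and independent across blocks. By (10), the $m$ events occur together with probability $(1+o(1))\beta^m$, uniformly in their choice.

The $m$th factorial moment of $W_a$ thus tends to $\lambda^m$. Hence $W_a$ is asymptotically Poisson, and $\mathbb P(W_a=0)\to\exp(-\lambda)=1-\gamma$ for every $a$.

(iii) We have $|\rho g-p_{ij}|\le C\rho\delta^\alpha$ on $B_{ij}$. Also, (11) holds for all blocks with probability tending to one. For $a$ large, both coverage events therefore contain $\{W_a=0\}$ and are contained in $\{W_{-a}=0\}$, up to an event of vanishing probability. This proves the coverage claims.

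The coupling with $m=1$ and a union bound give $\max X_{ij}/n_{ij}\le2\rho$ with probability tending to one. By (1) and Bernstein's inequality, every $p\in\mathrm{CI}_{ij}(\beta)$ satisfies

$$|X_{ij}-n_{ij}p|\le C\big(\sqrt{n_{ij}p\log n}+\log n\big).$$

These facts give $p\le C\rho$ and then the stated length. ∎

### E. Proof of Theorem 4

Condition (5) gives $\sqrt n\le n\delta=o(h)$ and $(\log n)/h=o(\rho/\sqrt n)$.

(i) *Removing the sorting error.* Take any nonrandom partition into consecutive groups $R_i$ with sizes in $[h/2,2h]$. We show that, with probability $1-O(1/n)$, its counts satisfy

$$\max_{i,j}\Big|\frac{X_{ij}}{n_{ij}}-\frac\rho{|R_i||R_j|}\sum_{r\in R_i,\,s\in R_j}g(w_{(r)},w_{(s)})\Big|\le\frac{C\log n}h.\tag{12}$$

Fix $i,j$. Apply Lemma 2 with $\nu=3$, taking for $T$ the union of the convex hulls of $R_i/n$ and $R_j/n$. Put $I_i=\tilde\pi(R_i)$, and let $J_i$ be the set of nodes whose label ranks lie in $R_i$. On $\Omega$, the sets $I_i,I_j,J_i,J_j$ all lie in $N$.

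For any $r$, compare the $r$ lowest nodes by degree with the $r$ lowest by label. The two sets have equal size. Under (7), they differ in $O(n\delta)$ nodes, all with labels within $C_0\delta$ of $r/n$. Apply this at both ends of $R_i$. On $\Omega$, it gives $|I_i\triangle J_i|\le Cn\delta$ and

$$\Big|\sum_{k\in I_i}f(w_k)-\sum_{k\in J_i}f(w_k)\Big|\le Cn\delta^2$$

for every $L$-Lipschitz $f$. Use this bound in each argument of $g$. The sums of $\rho g(w_k,w_l)$ over $I_i\times I_j$ and $J_i\times J_j$ then differ by at most $C\rho hn\delta^2=Ch\log n$.

For the noise, put $W(I,I')=\sum_{k\in I,\,l\in I',\,k\ne l}(A_{kl}-\theta_{kl})$. Hoeffding's inequality given $\boldsymbol w$ shows that $|W(J_i,J_j)|\le Ch\sqrt{\log n}$, except with probability $n^{-3}$. Next,

$$W(I_i,I_j)-W(J_i,J_j)=\sum_{k<l}c_{kl}(A_{kl}-\theta_{kl}),$$

where the $c_{kl}$ are $\mathcal F_0$-measurable and $|c_{kl}|\le2$. On $\Omega$, the number $m$ of nonzero coefficients is at most $Cn\delta h$, and they all belong to pairs within $N$.

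Bound each $A_{kl}$ by one side of Lemma 2(c), according to the sign of $c_{kl}$. Then apply Hoeffding's inequality given $\mathcal F_0$. Except with probability $O(n^{-3})$, the sum is at most

$$C\big(\rho\delta m+\sqrt{m\log n}\big)\le Ch\log n$$

in absolute value. Terms with $k=l$ change the averages by $O(1/h)$. A union bound over $i,j$ proves (12).

(ii) *Linearization.* Let $Q(t)=w_{(\lceil nt\rceil)}$, with $Q(0)=0$. Let $F^*$ be the empirical distribution function of the redrawn labels. The processes

$$\mathbb V_n(t)=\sqrt n\{Q(t)-t\},\qquad\mathbb U^*_n(t)=\sqrt n\{F^*(t)-t\}$$

converge weakly in the uniform norm to Brownian bridges [17]. In particular, they are bounded in probability and asymptotically equicontinuous.

Write $R_i=\{r_{i-1}+1,\dots,r_i\}$, and let $\phi$ be piecewise linear with $\phi(i/K)=r_i/n$. The average of $g$ in (12) equals

$$K^2\int_{B_{ij}}g\big(Q(\phi(u)),Q(\phi(v))\big)\,du\,dv.$$

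For redrawn labels, $r_i=nF^*(i/K)$. The group sizes are uniformly $h+O_P(\sqrt n)$, so (12) applies conditionally on $\boldsymbol w^*$. Since $K\to\infty$, equicontinuity gives

$$\sqrt n\{Q(\phi(u))-u\}=\mathbb V_n(i/K)+\mathbb U^*_n(i/K)+o_P(1)$$

uniformly in $i$ and $u\in b_i$. For frozen labels, $r_i=\lfloor ni/K\rfloor$, and the same holds without $\mathbb U_n^*$.

Extend $g$ to $\mathbb R^2$ by clipping its arguments, and put $\Gamma(x,y)=K^2\int_{B_{ij}}g(u+x,v+y)\,du\,dv$. Then

$$\partial_x\Gamma=K^2\int_{b_j}\big\{g(\tfrac iK+x,v+y)-g(\tfrac{i-1}K+x,v+y)\big\}\,dv.$$

This is $2LK$-Lipschitz in each of $x,y$, and so is $\partial_y\Gamma$. Therefore

$$\Gamma(x,y)=p_{ij}/\rho+\mu_{ij}x+\mu_{ji}y+O\big(K(x^2+y^2)\big).$$

By (1) and Hoeffding's inequality, the Beta draws differ from their block frequencies by $O_P(\sqrt{\log n}/h)$, uniformly over blocks. Since $K=o(\sqrt n)$, we obtain, in $\|\cdot\|_\infty$,

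$$\frac{\sqrt n}\rho(\hat{\boldsymbol P}-\boldsymbol P)=\Lambda\mathbb V_n+o_P(1),\qquad\frac{\sqrt n}\rho(\boldsymbol P^*-\hat{\boldsymbol P})=\Lambda\mathbb U^*_n+o_P(1).$$

The operator $\Lambda$ has norm at most $2L$, and $\mathbb U_n^*$ is independent of the data. By Markov's inequality, the second remainder is also negligible given the data, in probability. This proves part (i) of the theorem.

(iii) *Coverage.* Let $\|\boldsymbol Y\|$ denote either $\|\boldsymbol Y\|_\infty$ or $\|\mathcal I\boldsymbol Y\|_\infty$, and put $\Psi(t)=\mathbb P(\|\Lambda\mathbb B\|\le t)$. The mean of the entries of $\Lambda\mathbb B$ is

$$2\sum_{i=1}^K\big\{d(\tfrac iK)-d(\tfrac{i-1}K)\big\}\,\mathbb B(\tfrac iK).$$

Each coefficient is at least $2\kappa/K$, and $\mathbb B$ has nonnegative covariances. So this Gaussian variable has variance at least $c$. Consequently

$$0<\Psi_0(t):=\mathbb P(8L\|\mathbb B\|_\infty\le t)\le\Psi(t)\le Ct,\qquad t>0.\tag{13}$$

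Gaussian measures are log-concave [18], so $\log\Psi$ is concave. On $[2t_0,\infty)$ its slope is at most $|\log\Psi_0(t_0)|/t_0$. With (13), this shows that the functions $\Psi$ are uniformly equicontinuous over $n$ and $g$.

Part (i) of the theorem now implies that the distribution function of $\sqrt n\rho^{-1}\|\hat{\boldsymbol P}-\boldsymbol P\|$ is uniformly within $o(1)$ of $\Psi$. Its fiducial counterpart is uniformly within $o_P(1)$ of $\Psi$. For every small $\varepsilon>0$, the rescaled fiducial quantile therefore lies between the $1-\gamma-\varepsilon$ and $1-\gamma+\varepsilon$ quantiles of $\Psi$, with probability tending to one. This gives limiting coverage $1-\gamma$ in both norms, and (13) gives the order of the widths.

Finally, $\mathcal I$ is local and bounded, and it recovers an affine function from its block averages. Under the extra assumptions of part (iii) of the theorem,

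$$\|\mathcal I\boldsymbol P-\rho g\|_\infty\le C\rho K^{-1-\alpha'}=o(\rho/\sqrt n).$$

By equicontinuity of $\Psi$, this error does not affect the limiting coverage. ∎

### F. Proof of Theorem 5

(i) We use Hoeffding's device of two independent draws. Take two fiducial samples for the same network. By (3), $h\to\infty$ and $h=o(\sqrt n)$.

In each sample, $R^*_i$ has size $h(1+o_P(1))$. Its displacement from $nu_0$, divided by $\sqrt n$, tends to $\mathcal N(0,u_0(1-u_0))$. The same holds for $R_j^*$ and $v_0$. Hence, with probability tending to one, these groups of the first sample are disjoint from those of the second. For $M$ large, they also lie within $M\sqrt n\le Mn\sigma$ of $nu_0$ and $nv_0$ with probability arbitrarily close to one.

Condition on both sets of redrawn labels, and apply Theorem 1 to the unions of the groups. The two block counts are within $o(1)$ in total variation of independent binomials. As in Section VII-C, each Beta draw adds an asymptotically independent normal error of the same variance. Thus the two values of $(p^*_{ij}-p_0)/\mathrm{se}$ converge jointly to independent $\mathcal N(0,2)$ variables.

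It follows that $\mathbb P^*\{(p^*_{ij}-p_0)/\mathrm{se}\le t\}$ has mean tending to $\Phi(t/\sqrt2)$ and second moment tending to $\Phi(t/\sqrt2)^2$. It therefore converges in probability. The endpoints of the interval are $p_0\pm\{\sqrt2z_{\gamma/2}+o_P(1)\}\,\mathrm{se}$, which proves (i).

(ii) By (1) and Hoeffding's inequality, the frozen band lies within $C\sqrt{\log n}/h=o(\rho/\sqrt n)$ of $\hat{\boldsymbol P}$. Apply Theorem 4(i) and the upper bound in (13). ∎

### G. Proof of Theorem 6

Suppose two graphons give network laws within $1/2-\gamma$ in total variation. Under either law, a valid interval contains both target values with probability at least $1/2-\gamma$. We construct two such pairs near $g_0(u,v)=(1+u+v)/4$.

(i) We first perturb the law of the labels, as is done for block models in [7]. Let $\varphi(u)=u+tu(1-u)$ with $t=c/\sqrt n$. The quadratic polynomial $g_1(u,v)=g_0(\varphi(u),\varphi(v))$ belongs to $\mathcal G_\alpha$.

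The density of $\varphi(w_k)$ is $1+O(t)$. The network laws under $g_0$ and $g_1$ therefore have divergence $O(nt^2)$, which is small for small $c$. Both $(g_1-g_0)(1/4,5/8)$ and $\int(g_1-g_0)=t/12$ are of order $t$. In particular, some entry of $\boldsymbol P$ changes by at least $\rho t/12$. This proves all the claims involving $\rho n^{-1/2}$.

(ii) The second pair uses moment matching, as in [19], together with the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem [20].

Let $k$ be the least integer with $k!\ge n^3$, so that $k=O(\log n/\log\log n)$. Let $J=\lceil\log^2n\rceil$. As $S$ ranges over the subsets of $\{0,\dots,J-1\}$, the vector $(\sum_{j\in S}j^r)_{0\le r<k}$ takes at most $(J+1)^{k^2}<2^J$ values. Choose $S\ne S'$ with the same vector. They have equal size, so there is some $j_0\in S\setminus S'$. Their complements also have equal power sums.

Let $\psi(t)=\sin(2\pi t)/(2\pi)$ on $[0,1]$, with $\psi=0$ elsewhere, and let $\chi(v)=\psi(2v-1)$. Put $b=\sigma/(2J)$ and $u_1=1/4-b(j_0+1/4)$. Define

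$$\psi_S(u)=b^\alpha\sum_{j\in S}\psi\Big(\frac{u-u_1}b-j\Big),$$

$$g_S(u,v)=g_0(u,v)+\psi_S(u)\chi(v)+\chi(u)\psi_S(v).$$

The window $[u_1,u_1+bJ]$ lies in $(0,1/2)$, where $\chi=0$. Both $\psi_S$ and $\chi$ integrate to zero, so $g_S$ has the degree function of $g_0$. Also $|\psi_S(u)-\psi_S(u')|\le|u-u'|^\alpha$. Hence $g_S$ satisfies (A1) with constant $1/4+3/(2\pi)<1$, and it takes values in $[1/8,7/8]$. Thus $g_S,g_{S'}\in\mathcal G_\alpha$, and

$$(g_S-g_{S'})(1/4,5/8)=b^\alpha/(4\pi^2)\ge c\,(n\rho)^{-\alpha/2}(\log n)^{-2\alpha}.$$

It remains to compare the network laws. Give a node the mark $(w,y)$, where $y=\psi_S(w)$ in one model and $y=\psi_{S'}(w)$ in the other. In both models, two marks are joined with probability

$$\rho\{g_0(w,w')+y\chi(w')+\chi(w)y'\}.$$

Change the law of the marks one node at a time. At each step, condition on all the other marks. Only the law of the row of the current node can change.

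Outside the window the two mark laws agree. Inside it, write $w=u_1+b(j+t)$ with $0\le t<1$. Condition on $t$ and on whether $j$ belongs to the chosen subset. These variables have the same joint law in both models, and they determine $y$. The index $j$ is then uniform on $S$ in one model and on $S'$ in the other, or else uniform on their complements. The difference $(\omega_j)$ of its two mass functions satisfies

$$\sum_j|\omega_j|\le2,\qquad\sum_j\omega_jj^r=0\quad(0\le r<k).$$

Given $j$, the row has independent $\text{Bernoulli}(a_l+\rho bj/4)$ entries, where $a_l\in[\rho/8,7\rho/8]$ does not depend on $j$. Let $\mathcal L_j$ be its likelihood ratio with respect to $j=0$. Then

$$\mathbb E_0\mathcal L_j\mathcal L_{j'}=\prod_l(1+jj'z_l),\qquad z_l=\frac{\rho^2b^2}{16a_l(1-a_l)}\le4\rho b^2.$$

The $r$th elementary symmetric polynomial of the $z_l$ is at most $(4n\rho b^2)^r/r!=J^{-2r}/r!$. Expanding the product gives

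$$\mathbb E_0\Big(\sum_j\omega_j\mathcal L_j\Big)^2\le\sum_{r\ge k}\frac{J^{-2r}}{r!}\Big(\sum_j\omega_jj^r\Big)^2\le\frac8{k!}.$$

By the Cauchy–Schwarz inequality, each step changes the law by at most $\sqrt{2/k!}$ in total variation. The $n$ steps together change it by at most $\sqrt{2/n}\to0$. ∎

### H. Remarks

In Theorems 1 and 2, condition (A3) can be replaced by $0\le g\le1$ and $\eta\le g(u_0,v_0)\le1-\eta$. It was used there only to obtain $p_0(1-p_0)\ge c\rho$ and $\operatorname{Var}(Y_k\mid\boldsymbol w)\ge cn\rho$ for $k\in N$. The first bound is immediate. For the second, suppose $w_k$ is within $C\delta$ of $u_0$. By (A1), $g(w_k,v)\in[\eta/2,1-\eta/2]$ for $v$ in a neighborhood of $v_0$ of fixed length. On $\Omega$, that neighborhood contains at least $cn$ nodes outside $N$, because $|N|=o(n)$. The case of $w_k$ near $v_0$ is symmetric.

Condition (A2) cannot be replaced by strict monotonicity alone. With $\chi$ as above and $\varepsilon>0$ small, consider

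$$\tfrac12+\varepsilon(u+v-1)+\chi(u)\chi(v)\quad\text{and}\quad\tfrac12+\varepsilon(u+v-1)+\chi(1-u)\chi(1-v).$$

Both are Lipschitz and have strictly increasing degree functions. Their values at $(5/8,5/8)$ differ by $1/(4\pi^2)$. At $\varepsilon=0$ they differ only by reversing the labels, so for each fixed $n$ their network laws merge as $\varepsilon\to0$.

## References

[1] Y. Su, J. Hannig, and T. C. M. Lee, "Uncertainty quantification in graphon estimation using generalized fiducial inference," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 8, 2022.

[2] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[3] P. J. Bickel and A. Chen, "A nonparametric view of network models and Newman–Girvan and other modularities," *Proceedings of the National Academy of Sciences*, vol. 106, pp. 21068–21073, 2009.

[4] S. Chan and E. Airoldi, "A consistent histogram estimator for exchangeable graph models," in *International Conference on Machine Learning*, 2014, pp. 208–216.

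[5] J. Yang, C. Han, and E. Airoldi, "Nonparametric estimation and testing of exchangeable graph models," in *Artificial Intelligence and Statistics*, 2014, pp. 1060–1067.

[6] C. Gao, Y. Lu, and H. H. Zhou, "Rate-optimal graphon estimation," *The Annals of Statistics*, vol. 43, pp. 2624–2652, 2015.

[7] O. Klopp, A. B. Tsybakov, and N. Verzelen, "Oracle inequalities for network models and sparse graphon estimation," *The Annals of Statistics*, vol. 45, pp. 316–354, 2017.

[8] A. Green and C. R. Shalizi, "Bootstrapping exchangeable random graphs," *Electronic Journal of Statistics*, vol. 16, pp. 1058–1095, 2022.

[9] J.-F. Delmas, J.-S. Dhersin, and M. Sciauveau, "Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon," arXiv:1807.09989, 2018.

[10] R. Lunde and S. N. Lahiri, "Uniform central limit theorems for degree distributions of sparse graphon models," arXiv:2611.06892, 2026.

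[11] B. Aalipur and R. Kilby, "Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals," arXiv:2602.02319, 2026.

[12] J. Hannig, "On generalized fiducial inference," *Statistica Sinica*, vol. 19, pp. 491–544, 2009.

[13] J. Hannig, H. Iyer, R. C. S. Lai, and T. C. M. Lee, "Generalized fiducial inference: A review and new results," *Journal of the American Statistical Association*, vol. 111, pp. 1346–1361, 2016.

[14] J. N. Darroch, "On the distribution of the number of successes in independent trials," *The Annals of Mathematical Statistics*, vol. 35, pp. 1317–1321, 1964.

[15] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *Journal of Combinatorial Theory, Series A*, vol. 77, pp. 279–303, 1997.

[16] J. H. Kim and V. H. Vu, "Sandwiching random graphs: Universality between random graph models," *Advances in Mathematics*, vol. 188, pp. 444–469, 2004.

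[17] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*. Wiley, 1986.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, pp. 335–343, 1973.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, pp. 221–253, 1999.

[20] P. Borwein and C. Ingalls, "The Prouhet–Tarry–Escott problem revisited," *L'Enseignement Mathématique*, vol. 40, pp. 3–27, 1994.
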